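\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\AH}{\textsc{AH}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\newcommand{\mainstatement}{%
Fix constants $\eps>0$ and $d\ge 16(1+\eps)$, and let $K$ be any constant that is sufficiently large in terms of $\eps$. For all $n\ge 2$ and $\C\ge 4$, \AH{} solves the wakeup problem with probability $1$, and the following bounds hold.
\begin{enumerate}
\item If $\C\ge K\lg^{1/\eps}n$, then $\E[T]=O(\C^{\frac12+2\eps})$ and $\E[X]=O(\sqrt{\C})$.
\item Otherwise, $\E[T]=O(\log^{3+\frac{1}{2\eps}}n)$ and $\E[X]=O(\log^{3+\frac{3}{2\eps}}n)$.
\end{enumerate}
Here $T$ is the latency and $X$ is the total cost of collisions.}

\title{A Shorter Wakeup Call\\ \Large Analyzing Aim-High with Two Lemmas}
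\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The wakeup problem asks for one of $n\ge2$ devices to transmit alone on a shared, slotted channel. We consider devices that start together, do not know $n$, and cannot detect collisions. Each collision has a known cost $\C\ge4$.

Biswas and Young designed the algorithm \textsc{Aim-High} for this setting. Their main theorem bounds its expected latency and its expected total cost of collisions.

We prove that theorem from two short, elementary lemmas. As in the original analysis, the parameter $\eps>0$ is a constant, and the constant in the algorithm's sample length is sufficiently large. If $\C\ge K\lg^{1/\eps}n$ for a large enough constant $K$, the two expectations are $O(\C^{1/2+2\eps})$ and $O(\sqrt{\C})$. Otherwise, they are $O(\log^{3+1/(2\eps)}n)$ and $O(\log^{3+3/(2\eps)}n)$. The first of these four bounds matches the original, and the other three are stronger.
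\end{abstract}

\section{Introduction}

Suppose that identical devices share a channel, and that a message gets through only when it has the channel to itself. The \defn{wakeup problem} is to get one message through. Algorithms for it are traditionally judged by how many slots this takes.

When recovery from a collision is slow, the number of collisions matters too. Biswas and Young~\cite{BY25} therefore charge $\C$ for each one. Their algorithm, \defn{\textsc{Aim-High} (\AH)}, keeps both the expected number of slots and the expected charge close to $\sqrt{\C}$ when $\C$ is large, and polylogarithmic in the number of devices when $\C$ is small. This note gives a simpler proof of that guarantee for the same algorithm.

\medskip\noindent\textbf{Why Another Proof?}
The guarantee consists of four bounds, and \cite{BY25} devotes a lemma to each, supported by three further lemmas. We show that two facts account for all four. First, collisions in lightly loaded slots can be charged to the one success that ends the execution. Second, the execution is unlikely to run past a certain fixed slot, and the expected overrun is negligible. Proving these facts takes no concentration inequality, no outside lemma, and only one geometric series.

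\subsection{Model and Notation}

We use the model of \cite{BY25}. There are $n\ge2$ devices, which we identify with their \defn{packets}. All are present in slot $1$, and none knows $n$.

\medskip\noindent\textbf{Communication.}
In each slot, every packet decides whether to send, using its own independent randomness. The slot is \defn{empty}, a \defn{success}, or a \defn{collision} when the number of senders is zero, one, or at least two, respectively. The first success ends the execution. Packets cannot tell empty slots from collisions.

\medskip\noindent\textbf{Metrics.}
The \defn{latency} $T$ is the index of the first successful slot, with $T=\infty$ if there is none. The \defn{total cost of collisions} $X$ is $\C$ times the number of collisions before slot $T$, where $\C\ge4$ is known to the packets. The assumption in \cite{BY25} that $\C$ is at most polynomial in $n$ will not be needed.

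\medskip\noindent\textbf{Notation.}
We write $\lg$ for the base-$2$ logarithm and $y^+$ for $\max\{y,0\}$. Hidden constants depend only on the constants $\eps$, $d$ and $K$ below.

\subsection{Our Results}

\AH{} has two parameters: $\eps$ determines its initial window, and $d$ scales the length of its samples (see Section~\ref{sec:alg}).

\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

This implies Theorem~1 of \cite{BY25}, which has $O(\C^{1/2+\eps})$ in place of $O(\sqrt{\C})$ in part~1, and $5$ in place of the additive $3$ in both exponents of part~2. The proof there also takes $d$ to be a sufficiently large constant. The threshold there is written as $\C=\Omega(\log^{\Theta(1/\eps)}n)$, and its proof separates the two parts according to whether $n\sqrt{\C}\le 2^{\C^\eps}$. Our bounds hold under that division as well (see Section~\ref{sec:perf}).

\section{Related Work}\label{sec:related}

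When collisions carry no extra cost, the latency of wakeup is well understood. Willard~\cite{Wil86} obtains doubly logarithmic expected latency with collision detection. Without it, logarithmic upper and lower bounds are given by Bar-Yehuda et al.~\cite{BGI92} and Newport~\cite{New14}, respectively. Anderton et al.~\cite{ACY21} demonstrate the effect of collision delays on backoff in WiFi. Biswas et al.~\cite{BCY24} analyze a per-collision cost for contention resolution, where every packet must succeed.

\emph{The closest work is the original analysis of \AH}~\cite{BY25}. We take three ideas from it: a sample whose window is near $n\sqrt{\C}$ rarely fails; later iterations are therefore reached with geometrically decreasing probability; and $\C$ is polylogarithmic in $n$ whenever the initial window is too small.

Biswas and Young~\cite{BY26} later designed \textsc{Lowball} for the harder setting in which an adversary activates packets over time. Its analysis uses more than a dozen lemmas. Their theorem does not imply Theorem~\ref{thm:main}, since the algorithm is different and the bounds for small $\C$ contain a factor of $n$. However, it already achieves expected collision cost $O(\sqrt{\C})$ for large $\C$, and its proof also cuts the execution at a fixed slot. In particular, Lemma~13 of \cite{BY26} shows that slots with $O(1/\sqrt{\C})$ expected senders contribute $O(\sqrt{\C})$ expected cost in total. Our Lemma~\ref{lem:safe} is the static counterpart, and we claim no priority for it. The summation in its proof is the standard one behind Wald's identity~\cite{Wal44}. What we contribute is the short, complete analysis of \AH{} and the resulting sharper bounds for that algorithm.

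\section{Algorithm Specification}\label{sec:alg}

A \defn{sample} with \defn{window} $w$ consists of $\lceil d\sqrt{\C}\ln w\rceil$ consecutive slots, in each of which every packet sends with probability $1/w$. The algorithm of \cite{BY25} runs the following sequence of samples. As in the prose description there, the window changes only between samples. We round sample lengths up.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{\textsc{Aim-High}}

\smallskip
Set $w_0=2^{\C^{\eps}}$. Run \defn{iterations} $j=1,2,\dots$, stopping at the first success. Iteration $j$ has two phases.

\smallskip
\underline{\emph{Halving phase.}} Run one sample for each of the windows $w_0,\,w_0/2,\,w_0/4,\dots$ that is at least $2$, in this order.

\smallskip
\underline{\emph{Doubling phase.}} Run one sample for each of the windows $2w_0,\,4w_0,\dots,2^jw_0$, in this order.
\end{minipage}}
\end{center}

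\subsection{Context and Overview}

\noindent\textbf{The Original Route.}
For large $\C$, the proof in \cite{BY25} takes a collision estimate from \cite{BCY24}, multiplies it by the length of each sample, and sums over the windows of the first halving phase down to $n\sqrt{\C}$. This pays for every slot of those samples, including slots after the first success. Later iterations are then accounted for within each of the four bounds.

\medskip\noindent\textbf{The Route Taken Here.}
When the window is at least $n\sqrt{\C}$, a success is at least $\sqrt{\C}$ times as likely as a collision. An execution contains only one success, so all such slots together produce at most $1/\sqrt{\C}$ collisions in expectation (Lemma~\ref{lem:safe}). The number, order and lengths of the samples play no role.

The schedule enters through a single estimate, which bounds how long the execution continues after its first sample with a window just above $n\sqrt{\C}$ (Lemma~\ref{lem:time}). This estimate does not depend on which phase contains that sample, so it serves both metrics and both ranges of $\C$.

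\section{Upper Bound}

The window $w_t$ that \AH{} uses in slot $t\ge1$ is fixed in advance. We may therefore let the packets follow the schedule forever, while counting only the slots up to $T$. The outcomes of different slots are then independent. Let $s_t$ and $c_t$ be the probabilities that slot $t$ is a success and a collision, respectively.

Call slot $t$ \defn{safe} if $w_t\ge n\sqrt{\C}$. In a safe slot, $x_t=n/w_t$ satisfies $x_t\le1/\sqrt{\C}\le1/2$. Bernoulli's inequality and a union bound over pairs of packets then give
\begin{equation}\label{eq:slot}
s_t=x_t\Bigl(1-\frac1{w_t}\Bigr)^{n-1}\ge x_t(1-x_t)\ge\frac{x_t}{2},
\qquad
c_t\le\binom n2\frac1{w_t^2}\le\frac{x_t^2}{2}.
\end{equation}

\begin{lemma}\label{lem:safe}
Safe slots contribute at most $\sqrt{\C}$ to $\E[X]$.
\end{lemma}

\begin{proof}
By \eqref{eq:slot}, a safe slot has $c_t\le x_ts_t\le s_t/\sqrt{\C}$. The event $T\ge t$ is independent of slot $t$, so the contribution is
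\[
\C\sum_{t\text{ safe}}\Pr(T\ge t)\,c_t
\;\le\;\sqrt{\C}\sum_{t\text{ safe}}\Pr(T\ge t)\,s_t
\;=\;\sqrt{\C}\sum_{t\text{ safe}}\Pr(T=t)
\;\le\;\sqrt{\C}.\qedhere
\]
\end{proof}

Next, we count slots. The base-$2$ logarithms of the windows in iteration $j$ lie in $[1,\C^\eps+j]$ and are spaced one apart. Hence this iteration has at most $\C^\eps+j$ samples. Each has at most $\lceil d\sqrt{\C}(\C^\eps+j)\ln2\rceil\le d\sqrt{\C}(\C^\eps+j)$ slots. The first $j$ iterations therefore occupy at most
\[
N_j=d\sqrt{\C}\,j\,(\C^\eps+j)^2
\]
slots. Note that $N_{j+1}\le8N_j$.

Let $w^*$ be the smallest number of the form $2^iw_0$, with $i\in\mathbb Z$, that is at least $n\sqrt{\C}$. Thus $2\sqrt{\C}\le w^*<2n\sqrt{\C}$. Call a sample \defn{good} if its window is $w^*$. The first good sample lies in iteration
\[
k=\max\{1,\lg(w^*/w_0)\},
\]
and every iteration from the $k$-th onward contains exactly one. Let $\tau\le N_k$ be the last slot of the first good sample.

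\begin{lemma}\label{lem:time}
$\E[(T-\tau)^+]\le N_k/\C^{2+2\eps}$. In particular, $\E[T]\le2N_k$.
\end{lemma}

\begin{proof}
Each slot of a good sample is safe and has $x_t>1/(2\sqrt{\C})$, so $s_t>1/(4\sqrt{\C})$ by \eqref{eq:slot}. Let $q$ be the probability that a good sample contains no success. Using $1-y\le e^{-y}$, $w^*\ge2\sqrt{\C}$ and $d\ge16(1+\eps)$, we get
\[
q\le\exp\Bigl(-\frac{d\sqrt{\C}\ln w^*}{4\sqrt{\C}}\Bigr)=(w^*)^{-d/4}\le\frac1{16\,\C^{2+2\eps}}.
\]
For $r\ge1$, consider the slots after the $r$-th good sample, up to the end of the next one. They lie in the first $k+r$ iterations, so there are at most $N_{k+r}\le8^rN_k$ of them. The execution reaches them only if the first $r$ good samples all fail, which has probability $q^r$. Since $8q\le1/2$,
\[
\E[(T-\tau)^+]\le N_k\sum_{r\ge1}(8q)^r\le16qN_k\le N_k/\C^{2+2\eps}.
\]
The second claim follows from $T\le\tau+(T-\tau)^+$.
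\end{proof}

It remains to evaluate $N_k$ in two cases, which may overlap.

\subsection{Case 1: \boldmath$n\sqrt{\C}\le w_0$}

Here $w^*\le w_0$, so $k=1$ and $N_k\le4d\,\C^{1/2+2\eps}$. The first halving phase descends from $w_0$ to $w^*$, so every slot up to $\tau$ is safe. Each later slot costs at most $\C$. Lemmas~\ref{lem:safe} and~\ref{lem:time} give
\begin{equation}\label{eq:case1}
\E[T]\le8d\,\C^{\frac12+2\eps},
\qquad
\E[X]\le\sqrt{\C}+\C\,\E[(T-\tau)^+]\le\sqrt{\C}+\frac{4d}{\sqrt{\C}}.
\end{equation}

\subsection{Case 2: \boldmath$\C<K\lg^{1/\eps}n$}

Here $\C^\eps=O(\log n)$. Since $w_0\ge2$, we also have $k\le\lg(n\sqrt{\C})=O(\log n)$. Thus $N_k=O(\sqrt{\C}\log^3n)$, and Lemma~\ref{lem:time} gives
\begin{equation}\label{eq:case2}
\E[T]=O\bigl(\log^{3+\frac1{2\eps}}n\bigr),
\qquad
\E[X]\le\C\,\E[T]=O\bigl(\log^{3+\frac3{2\eps}}n\bigr).
\end{equation}

\subsection{Performance of \AH}\label{sec:perf}

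\noindent\textbf{Theorem~\ref{thm:main}.} {\itshape\mainstatement}

\begin{proof}
By Lemma~\ref{lem:time}, $\E[T]$ is finite, so a success occurs with probability $1$. Part~2 is \eqref{eq:case2}.

For part~1, choose $b=b(\eps)\ge0$ such that $\lg y\le y^\eps+b$ for all $y\ge4$, and let $K\ge(2+b)^{1/\eps}$. If $n\sqrt{\C}>w_0$, then taking logarithms gives
\[
2\C^\eps<2\lg n+\lg\C\le(2+b)\lg n+\C^\eps,
\]
and so $\C<K\lg^{1/\eps}n$. Hence $\C\ge K\lg^{1/\eps}n$ puts us in Case~1, and \eqref{eq:case1} applies.
\end{proof}

The argument also covers the division used in the proof in \cite{BY25}: the bounds \eqref{eq:case1} hold whenever $n\sqrt{\C}\le w_0$, and the bounds \eqref{eq:case2} hold whenever $n\sqrt{\C}>w_0$.

\medskip\noindent\textbf{A Variant.}
Another arXiv version of \cite{BY25} runs $2^j$ doubling samples in iteration $j$, and states part~2 with additive exponent $4$. Theorem~\ref{thm:main} holds for that variant too. Take $N_j=d\sqrt{\C}\,j(\C^\eps+2^j)^2$, which still satisfies $N_{j+1}\le8N_j$, and let $k$ again be the first iteration with a good sample. Then $k=1$ in Case~1 and $k\le2^k=O(\log n)$ in Case~2, so only constant factors change.

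\section{Conclusion and Future Work}

All four guarantees for \textsc{Aim-High} follow from one comparison of collisions with successes and one geometric series. We have not tried to optimize part~2, where every slot is charged as a collision. Lemma~\ref{lem:time} relies on all packets following one schedule in step, and it would be useful to have an equally short substitute for the dynamic setting of \cite{BY26}.

\end{document}
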